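# The Mother Graph Is Markov up to One Bit per Mixture Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A causal process that cycles or evolves can be modeled by a mixture of directed acyclic graphs (DAGs) indexed by $s$ latent mixture variables. Strobl (2019) drew these DAGs side by side in a *mother graph* and claimed that d-separation in it implies conditional independence. The claim was refuted, and the graph was replaced. We determine what d-separation in the mother graph does imply. The separated sets become independent once we also condition on one suitably chosen bit per mixture variable. Their conditional contingency tables therefore have rank at most $2^s$, and their conditional mutual information is at most $s$ bits. Both bounds are sharp. They hold for any number of DAGs, even when the mixture variables are continuous, dependent or affected by the process. Conversely, with sufficiently large state spaces, rank tests generically recover exactly the d-separations of the mother graph. These tests can reveal structure in feedback systems that satisfy no conditional independence relation at all.

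**Keywords:** Causal discovery, Mixture of DAGs, Global Markov property, Rank constraint

## 1. The Problem

A biological feedback loop need not act in all directions at once. A hormone may drive its target during one phase and be suppressed by it during another. If patients are measured at unrecorded phases, then their samples come from different DAGs. Strobl (2019) modeled this situation with latent *mixture variables* $M_1,\dots,M_s$, which select the DAG and also appear in it as vertices. The *mother graph* $\mathcal M$ is the disjoint union of these DAGs. Two sets are d-separated in $\mathcal M$ when they are d-separated in every DAG, without conditioning on the mixture variables.

Theorem 1 of that paper asserts that such sets are conditionally independent. Saeed et al. (2020) showed that this is false. For a small example, let $A$ and $B$ be independent, and let $M_1$ denote time. Suppose that $C$ has parents $\{A,M_1\}$ at the times in a set $\Theta$ and parents $\{B,M_1\}$ otherwise. No DAG contains a path between $A$ and $B$. However,

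$$
f(a,b,c)=f(a)f(b)\Big[\int_{\Theta}f(c\mid a,t)f(t)\,dt+\int_{\Theta^{c}}f(c\mid b,t)f(t)\,dt\Big], \tag{1}
$$

so $A$ and $B$ are usually dependent given $C$.

The dependence in Equation (1) is nevertheless very restricted. We have mixed a continuum of arbitrary mechanisms, yet for each $c$ the result is a sum of only two products. This raises a question that the counterexample leaves open: *what does d-separation in the mother graph imply in general?* We show that it always implies conditional independence (CI) given $s$ additional hidden bits.

**Clinical Significance** CI tests can link two variables merely because they act on a common system at different times. Rank tests can remove such links. They can thereby distinguish pathways that operate together from pathways that take turns, without a record of each patient's phase.

**Technical Significance** We obtain a sharp replacement for the refuted Markov property. It gives equality constraints for nonparametric mixtures with infinitely many components. The main step is a fixed point construction that sorts the DAGs into at most $2^s$ classes, within each of which the CI relation holds.

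Sections 2 and 3 review earlier work and fix terminology. Section 4 presents the Markov property, Section 5 shows that it is sharp, and Section 6 applies it to causal discovery. Section 7 concludes. The Appendix contains the longer proofs.

## 2. Related Past Works

Spirtes (1994) read CI relations of a mixture from the union of its DAGs, which Strobl (2019) calls the *father graph*. Saeed et al. (2020) obtained more CI relations by keeping the DAGs apart but joining them at the mixture variable. Strobl (2023) extended this *mixture graph* to several mixture variables. Varıcı et al. (2024) studied *emergent edges*, which join variables that are separable in each DAG but not in the mixture. These Markov properties give no constraint when two sets are d-separated in the mother graph but d-connected in the mixture graph, as in Equation (1).

Rank constraints offer another way to handle a latent variable. If a variable with $K$ values separates two others, then their contingency table has nonnegative rank at most $K$ (Zjawin et al., 2021). Anandkumar et al. (2012) and Mazaheri et al. (2026) use this bound to learn graphs from mixtures with $K$ components. In our setting, $K$ is the number of joint values of the mixture variables. It equals $d^s$ if each has $d$ values, and it is infinite for continuous time. Under d-separation in the mother graph, we replace it by $2^s$.

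We borrow several ideas. Lemma 3.3 of Saeed et al. (2020) shows that a set separated from the mixture variable has an invariant conditional distribution. Their argument adapts readily to the case of our theorem with one parentless mixture variable. The difficulty lies in handling several interacting ones. For that we use cut-and-paste arguments of the kind familiar from decision trees and communication complexity (Kushilevitz and Nisan, 1997). Our genericity arguments follow Meek (1995), and one lower bound uses a construction of Lovász and Sauermann (2019).

To our knowledge, no previous result constrains every d-separation of the mother graph independently of the number of mixture components.

## 3. Background Material

### 3.1 Graphical Terminology

A *walk* in a directed graph may repeat vertices and traverse edges in either direction. An occurrence of a vertex is a *collider* if both neighboring edges of the walk point into it. A walk is *open* given $C$ if its colliders lie in $C$ and all other occurrences of vertices lie outside $C$. Disjoint sets $A$ and $B$ outside $C$ are *d-separated* by $C$, written $A\perp_d B\mid C$, if no open walk joins them. This agrees with the usual definition through paths, also in graphs with cycles (see Forré and Mooij, 2017).

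We write $A\perp\!\!\!\perp B\mid C$ for CI. Entropy and mutual information $I$ are measured in bits, and $h$ is the binary entropy function.

### 3.2 Mixtures of DAGs

Let $Z=X\cup M$ be a finite set of variables with standard Borel state spaces, where $M=\{M_1,\dots,M_s\}$. Every $m$ in the product of the state spaces of $M_1,\dots,M_s$ indexes a DAG $\mathbb G^m$ over $Z$, measurably in $m$. Write $\mathrm{Pa}_m(V)$ for the parents of $V$ in $\mathbb G^m$. Each $V\in Z$ has a set $N_V\subseteq M$ such that

$$
N_V\subseteq \mathrm{Pa}_m(V)\text{ for all }m,\quad\text{and}\quad \mathrm{Pa}_m(V)\text{ depends on }m\text{ only through }m_{N_V}. \tag{2}
$$

In words, a mixture variable that changes the parents of $V$ is itself a parent of $V$. The joint density, with respect to a product of $\sigma$-finite measures, is

$$
f(z)=\prod_{V\in Z}f_V\big(z_V\mid z_{\mathrm{Pa}_m(V)}\big),\qquad m=z_M, \tag{3}
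$$

where each $f_V$ is a conditional density. Lemma 3 in the Appendix shows that $f$ integrates to one.

Equation (6) of Strobl (2019) is the special case in which the mixture variables have no parents and are therefore independent. We also allow them to have parents, as in context-specific networks (Boutilier et al., 1996). The examples proving sharpness all lie in Strobl's special case.

Throughout, $A$, $B$ and $C$ are disjoint subsets of $X$, with $A$ and $B$ nonempty. All other variables may be latent. Selection bias is covered by placing the selection variables in $C$. We write $A\perp_{\mathcal M}B\mid C$ if $A\perp_d B\mid C$ in every $\mathbb G^m$.

We will also interpolate between the father and mother graphs. Let $J\subseteq M$, and call a value $u$ of $J$ a *context*. Define $\mathcal F^u$ as the graph over $Z$ containing every edge of every $\mathbb G^m$ with $m_J=u$. It may contain cycles. For $J=M$, these graphs are the DAGs of the mother graph. For $J=\emptyset$, we get the father graph with the mixture variables kept as separate vertices.

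## 4. A Global Markov Property for the Mother Graph

In Equation (1), a single bit restores independence: we only need to know whether $M_1\in\Theta$. This bit tells us whether time currently belongs with $A$ or with $B$. Our main result assigns every mixture variable to one of the two sides.

**Theorem 1.** *Let $J\subseteq M$, and suppose that $A\perp_d B\mid C$ in $\mathcal F^u$ for every context $u$. Then there is a map $H$ from contexts to subsets of $J$, determined by the graphs alone, such that every density of the form (3) satisfies*

$$
A\perp\!\!\!\perp B\mid C,\,H(J).
$$

*In particular, if $A\perp_{\mathcal M}B\mid C$, then the DAGs of $\mathcal M$ can be sorted into at most $2^s$ classes so that $A$ and $B$ are independent given $C$ and the class of $\mathbb G^M$.*

Here $H(J)$ is the label of the realized context. Appendix 8.2 gives the proof. Separation in the father graph thus costs no bits, and each mixture variable that we must fix to obtain separation costs at most one. The label is hidden, but its existence has observable consequences.

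**Corollary 1.** *Under the assumptions of Theorem 1, the following hold for almost every value $c$ of $C$.*

1. *The distribution of $(A,B)$ given $C=c$ is a mixture of at most $2^{|J|}$ product distributions. Every contingency table obtained from it by binning $A$ and $B$ has nonnegative rank at most $2^{|J|}$.*
2. *We have $I(A;B\mid C=c)\le |J|$.*
3. *For bounded vector-valued functions $\varphi$ and $\psi$, the matrix $\mathrm{Cov}(\varphi(A),\psi(B)\mid C=c)$ has rank at most $2^{|J|}-1$.*

*Proof.* Condition on $C=c$ throughout. Summing over the label gives the first claim. By data processing, $I(A;B)\le I(A;H(J))\le |J|$, which gives the second.

For the third, let $p_U$ be the probability of the label $U$. Let $\mu_U,\nu_U$ be the means of $\varphi(A),\psi(B)$ given that label, and let $\mu,\nu$ be their overall means. The covariance equals $\sum_U p_U(\mu_U-\mu)(\nu_U-\nu)^{\top}$. The vectors $p_U(\mu_U-\mu)$ sum to zero, so they span at most $2^{|J|}-1$ dimensions. $\square$

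If time is the only mixture variable, then d-separation in $\mathcal M$ therefore forces every $2\times2$ minor of these covariance matrices to vanish. This requires no linearity.

### 4.1 The Algorithm

We now construct $H$. Call the members of $\mathcal V=A\cup B\cup C$ *terminals*. The *basin* $T_V(u)$ of a terminal $V$ is the smallest set that contains $V$ and contains all parents outside $C$, in $\mathcal F^u$, of each of its members. A vertex of $C$ lies in no basin except its own.

A *chain* in context $u$ is a sequence of basins $T_{V_0}(u),\dots,T_{V_r}(u)$ in which consecutive basins intersect. It *starts in $A$* if $V_0\in A$ and *ends in $B$* if $V_r\in B$. A *cluster* of $u$ is the union of a maximal family of basins linked by chains. Distinct clusters of $u$ are disjoint.

**Lemma 1.**

1. *If $u'$ agrees with $u$ on $J\cap T_V(u)$, then $T_V(u')=T_V(u)$.*
2. *We have $A\perp_d B\mid C$ in $\mathcal F^u$ if and only if no chain in context $u$ starts in $A$ and ends in $B$.*

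The obvious label lists the mixture variables in the clusters that meet $A$. Section 4.2 shows that this label fails. The reason is that learning that a cluster *misses* $A$ can itself create dependence. We must also account for vertices that $A$ could have reached in other contexts. For $U\subseteq J$, define the *reach*

$$
R(U)=A\,\cup\,\{\text{vertices on a chain, in any context, that starts in }A\text{ and avoids }J\setminus U\}.
$$

The reach grows with $U$. Under the assumption of Theorem 1, it never meets $B$. Otherwise we could extend a chain by the basin of a vertex in $B$, contradicting Lemma 1.

> **Algorithm 1: Labeling a context**
>
> **Data:** a context $u$ and the sets $R(\cdot)$
> **Result:** the label $H(u)$
>
> 1. Set $U_0=\emptyset$.
> 2. For $t=0,1,\dots$, let $K_t$ be the union of the clusters of $u$ that meet $R(U_t)$, and set $U_{t+1}=J\cap K_t$.
> 3. When $U_{t+1}=U_t$, return $H(u)=U_t$.

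The update is monotone, so $U_0\subseteq U_1\subseteq\cdots$, and the algorithm stops within $|J|+1$ rounds. Its output depends on $u$ only through $\mathcal F^u$. The next lemma is the heart of the argument. It says that each label is described by two separate conditions, one on each side of a fixed division of the vertices.

**Lemma 2.** *Assume the separation in Theorem 1. Let $U$ be a value of $H$, and put $\mathcal V_1=\mathcal V\cap R(U)$ and $\mathcal V_2=\mathcal V\setminus R(U)$.*

1. *If $H(u)=U$, then each cluster of $u$ lies inside $R(U)$ or is disjoint from it. Moreover, $U\subseteq R(U)$.*
2. *There is a collection $\mathcal L$ of tuples of subsets of $R(U)$ such that $H(u)=U$ if and only if*

$$
(T_V(u))_{V\in\mathcal V_1}\in\mathcal L\qquad\text{and}\qquad T_V(u)\cap R(U)=\emptyset\ \text{ for all }V\in\mathcal V_2. \tag{4}
$$

### 4.2 Algorithm Trace

Let $J=\{M_1,M_2\}$ consist of independent uniform variables on $[0,1]$. Every DAG contains $M_1\to A$ and $M_2\to C$. A latent variable $L$ is a parent of $A$ when $M_1<\frac12$. The second parent of $C$ is $L$ when $M_2<\frac12$ and $B$ otherwise. There are no other edges, so $A\perp_{\mathcal M}B\mid C$.

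The obvious label equals $\{M_1\}$ unless both mixture variables are below $\frac12$. To see that it fails, let $A$ indicate $M_1<\frac12$, and let $B$ be a fair bit. Set $C=0$ when $M_2<\frac12$ and $C=B$ otherwise. Given $C=0$ and the label $\{M_1\}$, each of $A=1$ and $B=1$ is possible, but they cannot occur together.

Now run Algorithm 1 with $M_1\ge\frac12$ and $M_2<\frac12$. The clusters are $\{A,M_1\}$, $\{C,M_2,L\}$ and $\{B\}$. Since $R(\emptyset)=\{A\}$, the first round gives $U_1=\{M_1\}$. The set $R(U_1)=\{A,M_1,L\}$ contains $L$, because other values of $M_1$ connect $L$ to $A$. The second round therefore adds $M_2$. Checking the other contexts shows that $H$ records exactly whether $M_2<\frac12$, which does restore independence.

## 5. Sharpness of the Markov Property

Theorem 1 says that, for separated sets, arbitrary mixture variables obey the same bound as binary ones. The following converse shows that Corollary 1 describes the possible contingency tables completely, up to limits.

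**Proposition 1.** *Let $\pi$ be a mixture of $2^s$ product distributions on a product of two finite sets. Then $\pi$ is a limit of distributions of $(A,B)$ given $C=c$, taken from mixtures of DAGs with $s$ independent mixture variables and $A\perp_{\mathcal M}B\mid C$. In particular, the rank bound $2^s$ is attained, and $I(A;B\mid C)$ can be arbitrarily close to $s$.*

The bound of one bit per mixture variable improves when more than two sets are separated. The sets must then share the mixture variables among themselves. Write $A_{-i}=\bigcup_{l\ne i}A_l$.

**Theorem 2.** *Let $A_1,\dots,A_k,C\subseteq X$ be disjoint, with $k\ge2$ and $A_i\perp_{\mathcal M}A_l\mid C$ for all $i\ne l$. Then, for almost every $c$,*

$$
\frac1k\sum_{i=1}^k I(A_i;A_{-i}\mid C=c)\ \le\ s\,h(1/k). \tag{5}
$$

*For every $k$, the constant $h(1/k)$ is the smallest one for which (5) holds for all $s$ and all such mixtures, even with independent mixture variables.*

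We have $h(1/k)\le\log_2(ek)/k$. Thus, when $k$ is large relative to $s$, the independence claimed by Strobl (2019) holds approximately for most of the sets. An ordinary latent confounder behaves differently: a single fair bit copied into every $A_i$ makes every term of the sum equal to one.

## 6. Causal Discovery with Rank Tests

Causal discovery also requires that d-connected sets violate the rank bound. This needs sufficiently many values, since a small table always has small rank. The same applies to the mixture variables, because a binary common cause also produces a table of rank two.

**Definition 1.** *(Rich mixture) A mixture of DAGs with finite state spaces is $r$-rich if two conditions hold. First, every variable in $X$ has more than $r$ values. Second, every DAG of $\mathcal M$ equals $\mathbb G^m$ for all $m$ in some product set with more than $r$ values in each coordinate.*

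When time is the only mixture variable, the second condition says that each DAG occupies more than $r$ time points. We parameterize a finite mixture by its conditional probability tables. A property holds *generically* if it fails only on a set of Lebesgue measure zero.

**Theorem 3.** *Consider an $r$-rich mixture of DAGs with $r>2^s$. Generically, for all $A,B,C$ and every value $c$, the table $\Pr(A,B\mid C=c)$ has rank at most $2^s$ if $A\perp_{\mathcal M}B\mid C$, and rank at least $r$ otherwise.*

A rank oracle is therefore a d-separation oracle for the mother graph. This is the oracle that Strobl (2019) assumed in analyzing his discovery algorithm, and that CI tests cannot supply. A single value $c$ suffices, so the oracle remains available under selection bias.

The constraint can be tested directly. Let $\widehat P$ be the empirical table from $n$ independent samples with $C=c$, and let $P$ be the true table. Under separation, Weyl's inequality bounds the $(2^s+1)$-th largest singular value of $\widehat P$ by $\|\widehat P-P\|_F$. Moreover, $\mathbb E\|\widehat P-P\|_F^2\le1/n$. Rejecting when that singular value exceeds $(n\alpha)^{-1/2}$ thus gives a test of level $\alpha$, by Markov's inequality. Its power tends to one whenever $P$ has rank above $2^s$.

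We finally show how much rank tests can add to CI tests. Consider $p\ge3$ glands with states $D_i$ and hormone levels $Y_i$, and one mixture variable $M_1$. Every DAG contains $M_1\to D_i\to Y_i$ for all $i$. Fix an undirected graph $\Gamma$ on $\{1,\dots,p\}$. A *phase* is a set $e$ consisting of one vertex or of the two endpoints of an edge of $\Gamma$. The variable $M_1$ determines the phase, and phase $e$ adds the edges $Y_i\to D_l$ for all $i\in e$ and $l\notin e$. Each resulting graph is acyclic. The graph $\Gamma$ records which hormones ever act at the same time.

**Proposition 2.** *All $2^{\binom p2}$ choices of $\Gamma$ give the same father graph. If the mixture is $3$-rich, then generically:*

1. *no CI relation holds among the variables $D_1,Y_1,\dots,D_p,Y_p$;*
2. *the table of $(Y_i,Y_j)$ given any value of $(D_1,\dots,D_p)$ has rank at most two if and only if $\{i,j\}$ is not an edge of $\Gamma$.*

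A CI oracle gives identical answers for all of these systems, whereas $\binom p2$ rank queries identify $\Gamma$.

## 7. Conclusion

D-separation in the mother graph implies conditional independence up to one hidden bit per mixture variable. The bound is sharp, and it does not depend on the number of DAGs or on the state spaces. In rich mixtures, the resulting rank constraints generically characterize d-separation and reveal structure that CI tests miss. Our results are theoretical, and we have not evaluated the tests on clinical data. We also leave open whether Equation (5) improves for $k\ge3$ when we average over $c$.

## 8. Appendix

### 8.1 Correctness of the Labeling

**Proof of Lemma 1.** (1) By Equation (2), the parents of a vertex $W$ in $\mathcal F^u$ depend only on the values that $u$ gives to $J\cap N_W$. If $W\in T_V(u)$, then $N_W\subseteq T_V(u)$, because these vertices are parents of $W$ outside $C$. Every member of $T_V(u)$ therefore has the same parents in $\mathcal F^{u'}$ as in $\mathcal F^u$. Growing the basin from $V$ gives the same set in both graphs.

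(2) Take a shortest chain $T_{V_0}(u),\dots,T_{V_r}(u)$ from $A$ to $B$. Its terminals are distinct, and $V_1,\dots,V_{r-1}\in C$. Choose $W_i\in T_{V_{i-1}}(u)\cap T_{V_i}(u)$. Since $W_i$ lies in the basins of two terminals, it is not in $C$. There are directed paths from $W_i$ to $V_{i-1}$ and to $V_i$ that meet $C$ at most in their last vertices. Concatenating these paths gives a walk from $V_0$ to $V_r$. Its colliders are exactly $V_1,\dots,V_{r-1}$, and all its other vertices avoid $C$. The walk is therefore open.

Conversely, cut an open walk from $A$ to $B$ at its colliders. Each piece has the form $V\leftarrow\cdots\leftarrow W\to\cdots\to V'$ with $V,V'$ terminals, where one of the two directed paths may be trivial. Then $W\in T_V(u)\cap T_{V'}(u)$, so these basins form a chain. $\square$

**Proof of Lemma 2.** (1) Run Algorithm 1 on $u$, and put $K_{-1}=\emptyset$. We prove by induction that

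$$
K_t\subseteq R(U_{t+1})\qquad\text{for all }t\ge-1. \tag{6}
$$

The case $t=-1$ is trivial. Let $t\geq 0$, and let $Q\subseteq K_t$ be a cluster of $u$. Note that $J\cap Q\subseteq U_{t+1}$. If $Q\subseteq K_{t-1}$, then $Q\subseteq R(U_t)\subseteq R(U_{t+1})$ by the induction hypothesis.

Otherwise $Q$ is disjoint from $K_{t-1}$, and hence from $U_t$. Choose $W\in Q\cap R(U_t)$. If $W\in A$, then every basin in $Q$ lies on a chain that starts at $T_W(u)$ and stays inside $Q$. Hence $Q\subseteq R(U_{t+1})$.

If $W\notin A$, then $W$ lies on a chain $\Pi$, in some context $u'$, that starts in $A$ and avoids $J\setminus U_t$. Let $u''$ agree with $u'$ on $U_t$ and with $u$ on $J\setminus U_t$. By Lemma 1(1), the basins of $\Pi$ and the basins in $Q$ are all unchanged in $u''$. The two families meet at $W$. In context $u''$, every basin in $Q$ therefore lies on a chain that starts in $A$ and meets $J$ only within $U_t\cup(J\cap Q)\subseteq U_{t+1}$. This proves (6).

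At termination, $U_t=U_{t+1}=U$. The set $K_t$ is then the union of all clusters meeting $R(U)$, and (6) places it inside $R(U)$. Also $U=J\cap K_t\subseteq R(U)$.

(2) Let $\mathcal L$ consist of the tuples $(T_V(u^*))_{V\in\mathcal V_1}$ with $H(u^*)=U$. Every terminal belongs to its own basin. Part (1) thus shows that these tuples consist of subsets of $R(U)$, and that $H(u)=U$ implies (4).

Conversely, suppose that $u$ satisfies (4). Choose $u^*$ with $H(u^*)=U$ and with the same basins as $u$ for the terminals in $\mathcal V_1$. In both contexts, those basins lie inside $R(U)$, while all other basins avoid $R(U)$. The two contexts therefore have the same clusters meeting $R(U)$. The run on $u^*$ has $R(U_t)\subseteq R(U)$ in every round, so each round depends only on these common clusters. By induction on $t$, the runs on $u$ and $u^*$ coincide. Hence $H(u)=U$. $\square$

### 8.2 The Global Markov Property

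We first justify integrating out variables when the DAGs share no topological order.

**Lemma 3.** *For every $\Delta\subseteq Z$ and all fixed values of the variables outside $\Delta$, we have $\int\prod_{V\in\Delta}f_V\,dz_\Delta=1$.*

*Proof.* We use induction on $|\Delta|$, the empty case being trivial. Choose any $m$ consistent with the fixed values. Since $\mathbb G^m$ is acyclic, some $V\in\Delta$ has no parent in $\Delta$ in that graph. Then $N_V\cap\Delta=\emptyset$, so Equation (2) shows that $V$ has the same parents for every value of $z_\Delta$. Hence $f_V$ depends on $z_\Delta$ only through $z_V$. With $z_V$ fixed, the other factors integrate to one by induction. Integrating $f_V$ over $z_V$ finishes the proof. $\square$

**Proof of Theorem 1.** Let $H$ be given by Algorithm 1. The contexts in which $\mathcal F^u$ contains a given edge form a projection of a Borel set. All functions below are therefore measurable for the completed measures. They are also nonnegative, so Tonelli's theorem applies.

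Fix a label $U$, and use the notation of Lemma 2. Let $\mathcal L'$ consist of the tuples $(T_V(u))_{V\in\mathcal V_2}$, over all contexts $u$, whose members avoid $R(U)$. For $\sigma\in\mathcal L$, write $\bar\sigma$ for the union of its members. Let $\chi_\sigma(u)$ indicate that $(T_V(u))_{V\in\mathcal V_1}=\sigma$. Define $\bar\tau$ and $\chi_\tau$ analogously for $\tau\in\mathcal L'$. Lemma 2 gives the finite expansion

$$
\mathbf 1\{H(u)=U\}=\sum_{\sigma\in\mathcal L}\ \sum_{\tau\in\mathcal L'}\chi_\sigma(u)\,\chi_\tau(u). \tag{7}
$$

For every pair $(\sigma,\tau)$, the sets $\bar\sigma$ and $\bar\tau$ are disjoint. They also satisfy $A\subseteq\bar\sigma$, $B\subseteq\bar\tau$ and $C\subseteq\bar\sigma\cup\bar\tau$. Put

$$
g_\sigma(z)=\chi_\sigma(z_J)\prod_{W\in\bar\sigma}f_W,\qquad g_\tau(z)=\chi_\tau(z_J)\prod_{W\in\bar\tau}f_W .
$$

We claim that $g_\sigma$ depends only on the variables in $\bar\sigma\cup C$. By Lemma 1(1), $\chi_\sigma$ depends only on those in $J\cap\bar\sigma$. When $\chi_\sigma(z_J)=1$, every $W\in\bar\sigma$ has all of its parents in $\mathcal F^{z_J}$ inside $\bar\sigma\cup C$. These include $N_W$ and the parents of $W$ in $\mathbb G^{z_M}$, which together with $W$ determine $f_W$. This proves the claim. In the same way, $g_\tau$ depends only on the variables in $\bar\tau\cup C$.

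Now write

$$
\chi_\sigma\,\chi_\tau\, f=g_\sigma\, g_\tau\prod_{W\notin\bar\sigma\cup\bar\tau}f_W .
$$

By Lemma 3, integrating over the variables outside $\bar\sigma\cup\bar\tau$ leaves $g_\sigma g_\tau$. Next integrate over $\bar\sigma\setminus\mathcal V$, which affects only $g_\sigma$, and over $\bar\tau\setminus\mathcal V$, which affects only $g_\tau$. The result is a product $\phi_\sigma(a,c)\,\psi_\tau(b,c)$, where the first factor does not depend on $\tau$ and the second does not depend on $\sigma$. Summing as in Equation (7) gives

$$
f\big(a,b,c,\,H(J)=U\big)=\Big[\sum_{\sigma\in\mathcal L}\phi_\sigma(a,c)\Big]\Big[\sum_{\tau\in\mathcal L'}\psi_\tau(b,c)\Big].
$$

This factorization holds for every label $U$, so $A\perp\!\!\!\perp B\mid C,H(J)$. When $J=M$, the label is a function of the DAG, which gives the final statement of the theorem. $\square$

### 8.3 Sharpness

**Proof of Proposition 1.** Write $\pi=\sum_{x\in\{0,1\}^s}\lambda_x\,\alpha_x\otimes\beta_x$. For $j\le s$, let $M_j$ be a fair bit, and let $L_j,\tilde L_j$ be uniform on $\{1,\dots,n\}$, all independent. If $M_j=0$, then $C_j$ has parents $M_j,L_j$ and copies $L_j$. If $M_j=1$, then it has parents $M_j,\tilde L_j$ and copies $\tilde L_j$. Put

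$$
\xi_j=\mathbf 1\{L_j\ne C_j\},\qquad \eta_j=\mathbf 1\{\tilde L_j=C_j\}.
$$

Give $A$ and a binary variable $C_0$ the parents $L_1,C_1,\dots,L_s,C_s$. Draw $A$ from $\alpha_\xi$, and set $C_0=1$ with probability $\lambda_\xi$. Give $B$ the parents $\tilde L_1,C_1,\dots,\tilde L_s,C_s$, and draw it from $\beta_\eta$.

Let $C=\{C_0,\dots,C_s\}$. In context $m$, every basin lies inside or is disjoint from the set

$$
\{A,C_0,L_1,\dots,L_s\}\cup\{C_j,M_j:m_j=0\}.
$$

Hence $A\perp_{\mathcal M}B\mid C$ by Lemma 1(2).

Given any values of $C_1,\dots,C_s$, the vector $M$ remains uniform, and $\xi=\eta=M$ with probability at least $1-s/n$. Therefore

$$
\Pr(A=a,B=b,C_0=1\mid C_1,\dots,C_s)\to2^{-s}\pi(a,b)\qquad\text{as }n\to\infty .
$$

Conditioning also on $C_0=1$ proves the first claim.

For the second, let $\pi$ be uniform on the diagonal of a $2^s\times2^s$ table, with all $\lambda_x=2^{-s}$. Then $C_0$ is independent of the other variables, so the convergence holds uniformly over all values of $C$. The rank is $2^s$ for large $n$, and the mutual information tends to $s$. $\square$

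**Proof of Theorem 2.** Take $J=M$. Pairwise separation implies $A_i\perp_{\mathcal M}A_{-i}\mid C$. Let $R_i$ and $H_i$ be the reach and label for this separation. The terminals, basins and clusters are the same for every $i$.

We first claim that, for $i\ne l$,

$$
U\cap U'=\emptyset\quad\Longrightarrow\quad R_i(U)\cap R_l(U')=\emptyset. \tag{8}
$$

A common vertex cannot lie in $A_i\cup A_l$, because $R_i(U)$ avoids $A_l$ and $R_l(U')$ avoids $A_i$. It must therefore lie on a chain from $A_i$ whose mixture variables are in $U$, and on a chain from $A_l$ whose mixture variables are in $U'$. Since $U$ and $U'$ are disjoint, Lemma 1(1) gives a single context containing both chains. This contradicts the separation of $A_i$ and $A_l$.

We next show that $H_i(m)$ and $H_l(m)$ are disjoint. Put $U'=H_l(m)$, and consider the run that computes $H_i(m)$. Suppose that $U_t\cap U'=\emptyset$, as holds for $t=0$. By (8), a cluster meeting $R_i(U_t)$ is not contained in $R_l(U')$. By Lemma 2(1), it is then disjoint from $R_l(U')$, and hence from $U'$. Thus $U_{t+1}\cap U'=\emptyset$, and disjointness follows by induction.

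Let $p_{ij}=\Pr(M_j\in H_i(M)\mid C=c)$. Disjointness gives $\sum_i p_{ij}\le1$. By Theorem 1, $I(A_i;A_{-i}\mid C=c)$ is at most the entropy of $H_i(M)$ given $C=c$, which is at most $\sum_j h(p_{ij})$. The function $h$ is concave, and it is increasing on $[0,\frac12]$. Hence

$$
\frac1k\sum_{i,j}h(p_{ij})\le\sum_{j=1}^s h\Big(\frac1k\sum_i p_{ij}\Big)\le s\,h(1/k),
$$

which proves (5).

For $k=2$, the constant is optimal by Proposition 1. For $k\ge3$, we use the binary case of Proposition 3.1 of Lovász and Sauermann (2019), whose constant $\Gamma_{2,k}$ equals $2^{h(1/k)}$:

> Fix $k\ge3$, and let $s\to\infty$ through multiples of $k$. There are an integer $n\ge2^{s\,h(1/k)-O(\sqrt s)}$ and sets $E_{i,x}\subseteq\{1,\dots,s\}$ of size $s/k$, for $i\le k$ and $x\le n$, such that $E_{1,x_1},\dots,E_{k,x_k}$ partition $\{1,\dots,s\}$ if and only if $x_1=\dots=x_k$.

Let each $A_i$ be uniform on $\{1,\dots,n\}$ and each $M_j$ uniform on $\{1,\dots,k\}$, all independent. When $M_j=i$, let $C_j$ have parents $M_j,A_i$ and indicate whether $j\in E_{i,A_i}$. In every DAG, the variables $A_i$ lie in different connected components, so they are pairwise separated. Moreover,

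$$
\Pr(C_1=\dots=C_s=1\mid A_1=x_1,\dots,A_k=x_k)=\prod_{j=1}^s\frac{|\{i:j\in E_{i,x_i}\}|}{k}.
$$

This is positive exactly when the sets $E_{i,x_i}$ cover $\{1,\dots,s\}$. Their sizes sum to $s$, so a cover is a partition. The probability is therefore $k^{-s}$ when $x_1=\dots=x_k$ and zero otherwise. Given that all $C_j$ equal one, the variables $A_i$ are thus equal and uniform. The left side of (5) is then $\log_2 n\ge s\,h(1/k)-O(\sqrt s)$. $\square$

### 8.4 Rank Tests

The probabilities $\Pr(A=a,B=b,C=c)$ are polynomials in the free parameters, and so are the minors of their table. A minor that is nonzero for one parameter choice is therefore generically nonzero. There are only finitely many tables, so we may treat them one at a time. Every value of $C$ generically has positive probability.

**Proof of Theorem 3.** Corollary 1 gives the upper bound. For the lower bound, suppose that $A$ and $B$ are d-connected given $C$ in a DAG $\mathbb G$ of $\mathcal M$, and fix $c$. Name $r+1$ values of each variable outside $C$ as $0,1,\dots,r$. For the mixture variables, take these values from the product set that Definition 1 provides for $\mathbb G$. Any Bayesian network on $\mathbb G$ that confines the mixture variables to these values is then an instance of Equation (3).

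Call a parent *free* if it lies outside $C$, and use the following mechanisms.

- A vertex outside $C$ with no free parent is uniform on $\{1,\dots,r\}$.
- Any other vertex outside $C$ copies the common value of its free parents if they agree, and equals $0$ otherwise.
- A vertex $V\in C$ equals $c_V$ if it has no free parent or if its free parents share one nonzero value. It takes a different value otherwise.

For $x,y\in\{1,\dots,r\}$, consider the event that all variables in $A$ equal $x$, all variables in $B$ equal $y$, and $C=c$. On this event, the vertices outside $C$ in any one basin share a single nonzero value. By Lemma 1(2), a chain joins $A$ to $B$. Consecutive basins of a shortest such chain meet outside $C$, so $x=y$. Conversely, if $x=y$, then the event occurs whenever all uniform draws equal $x$.

The table therefore contains an $r\times r$ diagonal submatrix with a positive diagonal. The corresponding minor is generically nonzero. $\square$

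**Proof of Proposition 2.** The phases with one vertex already supply every edge $Y_i\to D_l$ with $l\ne i$. The father graph thus does not depend on $\Gamma$.

For the second claim, condition on $D=\{D_1,\dots,D_p\}$. If $\{i,j\}$ is an edge of $\Gamma$, then that phase contains the open walk $Y_i\to D_l\leftarrow Y_j$ for any $l\notin\{i,j\}$. Otherwise every phase omits $i$ or $j$. A phase omitting $i$ leaves the parent $D_i$ as the only neighbor of $Y_i$, so every walk leaving $Y_i$ is blocked. The same holds for $j$. Hence $Y_i\perp_{\mathcal M}Y_j\mid D$ exactly for the non-edges of $\Gamma$, and Theorem 3 applies with $s=1$ and $r=3$.

For the first claim, it suffices to show that any two single variables are dependent given any set $C$ of the others. The pairs $(D_i,Y_j)$ are adjacent in some DAG, and the pairs $(D_i,D_j)$ share the parent $M_1$. A pair $(Y_i,Y_j)$ with $D_j\notin C$ is joined by the open walk $Y_i\to D_j\to Y_j$ in phase $\{i\}$. The case $D_i\notin C$ is symmetric. Theorem 3 gives dependence in all of these cases.

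It remains to treat $(Y_i,Y_j)$ when $D_i,D_j\in C$. Let $Y_i$ and $Y_j$ be fair bits that ignore their parents, and give each of the phases $\{i\}$ and $\{j\}$ probability $\frac12$. Set $D_j=Y_i$ in phase $\{i\}$ and $D_i=Y_j$ in phase $\{j\}$. In each phase, set all remaining gland and hormone variables to zero. Then, for $y,y'\in\{0,1\}$,

$$
\Pr(Y_i=y,\,Y_j=y',\,C=0)=\tfrac18\big(\mathbf 1\{y=0\}+\mathbf 1\{y'=0\}\big).
$$

This $2\times2$ table has determinant $-1/64$. The same minor is therefore generically nonzero, so $Y_i$ and $Y_j$ are generically dependent given $C$. $\square$
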